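# Safe Switching in the LQR Setting: Sharp Limits for Efficient Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

We study switched linear quadratic control in which the order of the modes is prescribed, while the controller chooses the inputs and the switching times. Existing regret guarantees use Riccati gains with Lyapunov dwell times as their benchmark. We determine how close an efficient algorithm can come to the optimum over *all* causal strategies. The noise is standard Gaussian, the cost matrices dominate the identity, and the dimension $d$ is part of the input.

Suppose that each mode comes with a stabilizing gain whose Lyapunov matrix has norm at most $p$. A simple safe rule, which needs neither the model nor the sequence, is within a factor $12p^2$ of the optimum. We prove that this order cannot be improved: for every sufficiently large fixed $p$, approximation within $cp^2$ is NP-hard, even with four known modes and a known sequence.

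Suppose instead that the system matrices are bounded and that every mode can be steered to zero in bounded time with bounded gains. The threshold then becomes $1+\Theta(1/\log d)$. Given the model, $\log d$ modes of preview, at least $\log d$ switches and a safety level at least a constant times $d$, a polynomial-time safe strategy attains $1+C/\log d$. Attaining $1+c/\log d$ is NP-hard.

## 1 Introduction

Regret analysis for the linear quadratic regulator (LQR) has a canonical benchmark, because the optimal controller of a known system is easy to compute. For switched systems the choice of benchmark is itself a problem.

Chekan, Etesami and Langbort [1] consider a protocol in which an external agent dictates the next mode, and the controller decides how to act and when to switch. Their motivating example is a course of treatments whose order is set by a physician, with dosage and timing left open. Switching early saves cost but can make the state explode. They formulate the joint design of gains and times as their Problem 0 and argue informally that it is intractable. They then measure regret against a surrogate: the Riccati gain of each mode, held for a dwell time obtained from a Lyapunov inequality.

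How much does this surrogate lose, and could an efficient algorithm lose less? We answer both questions in the worst case. The comparison is with the best causal strategy, whose switching times may depend on the observed states. For stabilizable modes the surrogate can be far from optimal, yet it is within a logarithmic factor of the best polynomial-time guarantee. For uniformly controllable modes, planned dwell times with linear feedback become optimal as the dimension grows.

### 1.1 Related Work

The hardness discussion in [1] appeals to stability testing [2]. Growth rates of matrix products are also hard to compute [3], as is choosing an optimal sequence of matrices in a noiseless system [4]. Methods for switched LQR prune or enumerate mode sequences [5–7]. In our problem the order is given, every mode is stabilizable, noise enters every coordinate, and the conditioning stays fixed as the instance grows. We know of no earlier approximation threshold in this setting.

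State-dependent switching can be stronger than open-loop switching [8], and event-triggered control can outperform periodic control [9, 10]. We determine the worst-case size of the corresponding gap for the protocol of [1].

Our reduction starts from the hardness of independent set due to Håstad and Zuckerman [11, 12]. The simple upper bound is a standard Lyapunov drift argument. The martingale correction in Lemma 7 is in the spirit of information relaxation [13].

### 1.2 Contributions

- For stabilizable modes, the best polynomial-time approximation ratio is $\Theta(p^2)$ unless P = NP (Proposition 1 and Theorem 2). For the least safe average dwell time it is $\Theta(p)$.
- For known, uniformly controllable modes with logarithmic preview, the best ratio is $1+\Theta(1/\log d)$ (Theorems 3 and 4).
- Unconditionally, switching times that ignore the noise can lose the factors $cp^2$ and $1+c/\log d$ in these two classes.
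- Unless NP $\subseteq$ BPP, no efficient learner has regret $\mathrm{poly}(d)\,n^{1-\varepsilon}$ over $n$ switches against the true optimum, even after multiplying the optimum by these factors (Corollary 5).

### 1.3 Organization and Notations

Section 2 states the problem. Sections 3 and 4 treat stabilizable modes. Sections 5 and 6 treat controllable modes and regret. Proofs are in the appendices.

**Notations:** $|\cdot|$ is the Euclidean norm and $\|\cdot\|$ the operator norm. The positive constants $c,C$ may change between occurrences.

## 2 Problem Formulation

A sequence of modes $i_0,\dots,i_{n-1}$ is prescribed. The controller chooses times $0=t_0<t_1<\dots<t_n$. During *epoch* $k$, that is, for $t_k\le t<t_{k+1}$, the mode is $i=i_k$ and

$$x_{t+1}=A^ix_t+B^iu_t+\omega_{t+1},\qquad c_t=x_t^\top Q^ix_t+u_t^\top R^iu_t .$$

Throughout, $x_0=0$, the $\omega_t$ are independent $\mathcal N(0,I_d)$ vectors, and $Q^i,R^i\succeq I$.

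Let $\mathcal F_t$ contain the observations and private randomness available at time $t$. A *strategy* consists of adapted inputs and stopping times $t_k$. Its cost is $\mathbb E\sum_{t<t_n}c_t$.

**Definition (Safety [1]).** Let $0<\alpha<1$ and $\beta>0$. A strategy is *safe* if, for every $k$, almost surely

$$\mathbb E\big[|x_{t_{k+1}}|^2\mid\mathcal F_{t_k}\big]\le\alpha|x_{t_k}|^2+\beta .$$

Let $\mathrm{OPT}$ and $\mathrm{OPT}_{\rm safe}$ be the infimal costs over all strategies and over safe strategies. Since $t_n\ge n$,

$$(n-1)d\le\mathrm{OPT}\le\mathrm{OPT}_{\rm safe}.\tag{1}$$

Our results are stated so that they apply to both optima. We use two classes of instances.

**Class $\mathcal S(p)$ (stabilizable modes).** Each mode comes with a stabilizing gain $K$ for which the solution of

$$P=Q+K^\top RK+(A+BK)^\top P(A+BK)$$

satisfies $P\preceq pI$.

**Class $\mathcal C(\vartheta,\nu)$ (controllable modes).** In each mode, $A,B,Q,R$ have norm at most $\vartheta$. Each mode also comes with matrices $G_s$ of norm at most $\vartheta$ such that

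$$A^\nu+\sum_{s<\nu}A^{\nu-1-s}BG_s=0 .$$

For bounded matrices, this null-controllability condition follows from strong controllability in the sense of [14].

## 3 Unknown-Modes and Unknown-Sequence ($\bar M\bar S$) Setup

The *threshold rule* applies the supplied gain and switches at the first $t>t_k$ with $|x_t|^2\le2pd$. It uses no other knowledge of the dynamics and no preview.

**Proposition 1.** On $\mathcal S(p)$, the threshold rule is safe for every $\beta\ge2pd$. Each epoch has expected cost at most $6p^2d$ and expected length at most $1+3p$. Hence its cost is at most $12p^2\,\mathrm{OPT}$ for $n\ge2$.

The benchmark of [1], with dwell times rounded up, costs $O(p^2\log(2p))\cdot\mathrm{OPT}$ for fixed $\alpha$ and $n\ge2$.

## 4 Known-Modes and Known-Sequence ($MS$) Setup

Our main result is that full information does not let an efficient algorithm improve on these orders.

**Theorem 2 (Stabilizable modes).** There are universal constants $c,C,p_0$ with the following property. Fix $p\ge p_0$ and $\alpha$, and let $\beta\ge2pd$. Consider instances of $\mathcal S(p)$ with four known modes, $Q^i=R^i=I$, and a known sequence.

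**(a)** It is NP-hard to distinguish $\mathrm{OPT}_{\rm safe}\le Cnd$ from $\mathrm{OPT}\ge cp^2nd$.

**(b)** There are instances with $\mathrm{OPT}_{\rm safe}\le Cnd$ on which every strategy with switching times independent of the noise costs at least $cp^2nd$.

**(c)** For $\beta=2pd$, it is NP-hard to distinguish instances where some safe strategy has $\mathbb Et_n\le3n$ from those where every safe strategy has $\mathbb Et_n\ge cpn$.

The reduction makes the controller play a game on a graph. Its input commits it to an independent set. Fresh noise then assigns a number to every vertex, and the dwell times select one vertex. A large independent set contains a vertex whose number is tiny, whereas a small one almost never does. Subsequent switches amplify the selected number.

A controller that loses this game must either let the state explode or wait about $p$ steps per switch. Additional slow coordinates make such steps cost about $pd$ each.

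## 5 Algorithm Design for Controllable Modes

In this section constants depend only on $(\vartheta,\nu)$.

**Resets.** A *reset* is an epoch of length $\nu$ with inputs $u_{t_k+s}=G_sx_{t_k}$. For some constant $\kappa\ge1$, it costs at most $\kappa(|x_{t_k}|^2+d)$ in expectation. Its exit state is centered Gaussian, independent of the past, with covariance at most $\kappa I$. We call such a state *fresh*. From a fresh state a reset costs at most $C_0d$, where $C_0=\kappa(\kappa+1)$.

**Schedules.** A *schedule* $s$ for an interval $J$ of epochs is a list of dwell times. Let $T_s$ be its total length, and count time from the start of $J$. With the matrices of the mode active at time $t$, define

$$P_{T_s}=0,\qquad K_t=-(R+B^\top P_{t+1}B)^{-1}B^\top P_{t+1}A,\qquad P_t=Q+A^\top P_{t+1}(A+BK_t).$$

Set $W(s)=\sum_{t=1}^{T_s}\operatorname{tr}P_t$ and $W(J)=\min_sW(s)$.

**Algorithm 1.** Split the epochs into blocks of $L=\lfloor c_0\log d\rfloor$, where $c_0\le1$ is a small constant. If $L=0$, use resets throughout. Otherwise, in each block:

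1. Minimize $W(s)$ over schedules of length at most $H=\lceil C_0L\rceil+1$.
2. Let $k_1$ be the first epoch with $e_k:=\sum_{t_k<t\le t_{k+1}}\operatorname{tr}P_t\le C_0d$.
3. Propagate the covariance $\kappa I$ from the start of epoch $k_1$ under the gains $K_t$. Let $k_2\ge k_1$ be the last epoch whose entry covariance has trace at most $C_0d$.
4. Use the schedule and the gains $K_t$ in epochs $k_1,\dots,k_2-1$. Use resets in all other epochs.
5. *(Guard.)* If an epoch about to start would have $\mathbb E[|x_{t_{k+1}}|^2\mid\mathcal F_{t_k}]>\beta$, use resets for the rest of the block.

There are at most $2^H$ schedules to examine, so each block takes polynomially many arithmetic operations.

## 6 Theoretical Guarantees

### 6.1 Safety and Approximation Bounds

**Theorem 3 (Controllable modes).** For every $(\vartheta,\nu)$ there is $C$ with the following property. On $\mathcal C(\vartheta,\nu)$, with $d\ge2$, $n\ge\max\{2,\log d\}$ and $\beta\ge Cd$, Algorithm 1 is safe and costs at most

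$$\Big(1+\frac C{\log d}\Big)\mathrm{OPT}.$$

Without the guard, its switching times are deterministic and the same cost bound holds.

**Theorem 4 (Matching lower bounds).** There are universal constants $c,\beta_0$ such that the following hold for $\beta\ge\beta_0d$ on $\mathcal C(5,3)$, with five known modes and a known sequence.

**(a)** Approximating either optimum within a factor $1+c/\log d$ is NP-hard.

**(b)** For arbitrarily large $d$, there are instances on which every strategy with switching times independent of the noise costs at least $(1+c/\log d)\,\mathrm{OPT}_{\rm safe}$.

### 6.2 Regret Bound Analysis

Call a randomized strategy *efficient* if each decision takes time polynomial in the instance size, $n$ and $t$. It reads states to polynomially many bits.

**Corollary 5.** Assume NP $\not\subseteq$ BPP, and fix $a,\varepsilon>0$. No efficient strategy, even one given the model and the sequence, guarantees

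$$\text{cost}\le\gamma\cdot\mathrm{OPT}_{\rm safe}+d^an^{1-\varepsilon}$$

with $\gamma=cp^2$ in the setting of Theorem 2, or with $\gamma=1+c/\log d$ in the setting of Theorem 4. Here $c>0$ is universal.

## 7 Conclusion

Under standard complexity assumptions, efficient safe switching needs a surrogate benchmark. For stabilizable modes, the one in [1] has the best possible worst-case ratio up to a factor $O(\log p)$. With uniform controllability and logarithmic preview, a much stronger benchmark is available, and its accuracy $1/\log d$ is again of optimal order.

The lower bounds need growing dimension, and their constants are not optimized. They concern the causal optimum. We do not classify the complexity of optimizing over precomputed switching times alone.

## A Preliminaries and Supplementary Results

**Lemma 6 ([11, 12]).** For each $\epsilon>0$, it is NP-hard to distinguish $m$-vertex graphs with independence number at least $m^{1-\epsilon}$ from those with independence number at most $m^\epsilon$.

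By adding vertices adjacent to all others, we may take $m=2^\ell$ and use the thresholds $m^{0.9}$ (*yes*) and $m^{0.1}$ (*no*).

We also use the standard bound

$$\mathbb P\big(|\chi_k^2/k-1|\ge\delta\big)\le2e^{-k\delta^2/8},\qquad0<\delta\le1.\tag{2}$$

Finally, let $\mu_t=Ax_t+Bu_t$. For any schedule $s$ and any inputs, completing squares gives the pathwise identity

$$\sum_{t<T_s}c_t=x_0^\top P_0x_0+W(s)+\sum_{t<T_s}\big|(R+B^\top P_{t+1}B)^{1/2}(u_t-K_tx_t)\big|^2+Z_s,\tag{3}$$

where

$$Z_s=\sum_{t<T_s}\big(2\mu_t^\top P_{t+1}\omega_{t+1}+\omega_{t+1}^\top P_{t+1}\omega_{t+1}-\operatorname{tr}P_{t+1}\big).$$

In particular, $W(s)$ is the least expected cost of the schedule $s$ from the zero state.

## B Omitted Proofs

### B.1 Proof of Proposition 1

Safety holds because every exit state has squared norm at most $2pd$.

Within an epoch, $x_t^\top Px_t+\sum_{t_k\le r<t}(c_r-\operatorname{tr}P)$ is a martingale, and $\operatorname{tr}P\le pd$. Every step after the first has $c_t>2pd$, so $c_t-pd\ge c_t/2$. Optional stopping and monotone convergence bound the conditional expected epoch cost by

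$$2p|x_{t_k}|^2+2pd\le6p^2d.$$

Dividing by $2pd$ bounds the expected number of steps after the first. The ratio follows from (1).

The benchmark of [1] uses the Riccati gain, whose matrix satisfies $I\preceq P\preceq pI$. Its dwell time is the least integer $\tau\ge1$ with $\rho\chi(1-\eta)^\tau\le\alpha$. Here $\rho,\chi\in[1,p]$ are the condition numbers of the current and next Riccati matrices, and $\eta=\lambda_{\min}(Q+K^\top RK)/\|P\|\ge1/p$.

Thus $\tau\le1+p\ln(p^2/\alpha)$ and $\|(A+BK)^\tau\|^2\le\alpha$. The noise of one epoch contributes at most $\operatorname{tr}P$ to the exit second moment, so $\mathbb E|x_{t_k}|^2\le pd/(1-\alpha)$. By the same martingale, an epoch costs at most $p^2d/(1-\alpha)+\tau pd$. ∎

### B.2 Proof of Theorem 3

Resets show that $W(J)\le C_0|J|d$, while $W(s)\ge(T_s-1)d$. Hence Step 1 attains $W(J)$. Since $\sum_ke_k=W(J)$, the epoch $k_1$ exists. Since $\kappa\le C_0$, so does $k_2$.

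The inequality $P_t\preceq Q+A^\top P_{t+1}A$ gives $\|P_t\|\le C^H$ for schedules of length at most $H$. Because $x^\top P_tx$ is the noiseless cost from $x$, closed-loop transition matrices also have norm at most $C^H$. We choose $c_0$ so that every factor $C^H$ below is at most $d^{1/4}$. If $L=0$, then $d$ is bounded and the theorem follows from (1).

**Lemma 7.** From any entry state, any strategy has expected cost at least $W(J)-C^H\sqrt d$ on a block $J$.

*Proof.* We may assume that the expected cost is at most $W(J)\le Hd$. Use the strategy's actual $\mu_t$, and set $\mu_t=0$ after the block ends. Then $\mathbb E\sum_t|\mu_t|^2\le CHd$.

With these $\mu_t$, define $Z_s$ for every schedule of length at most $H$, whether or not the strategy follows it. Define $Z_\infty$ in the same way, with $H-1$ terms and $I$ in place of each $P_{t+1}$. Each of these is a sum of martingale differences with second moment at most $C^Hd$.

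If the realized schedule is $s$ and $T_s\le H$, then (3) bounds the cost below by $W(J)+Z_s$. If the block lasts longer, the cost is at least

$$\sum_{t=1}^{H-1}|x_t|^2\ge(H-1)d+Z_\infty\ge W(J)+Z_\infty .$$

In all cases the cost is at least $W(J)-\sum_s|Z_s|$, where the sum has at most $2^H+1$ terms. Take expectations. ∎

**Lemma 8.** Apply Steps 2–4 to an optimal schedule for any interval $J$. The resulting plan ends with a reset. From a fresh state it costs at most $W(J)+Cd$, and $\mathbb E|x_{t_k}|^2\le Cd$ at all its switching times.

*Proof.* First use resets before $k_1$ and the optimal schedule afterwards. Evaluate the latter part with entry covariance $\kappa I$, which can only increase each expected stage cost. We have $\operatorname{tr}P_{t_{k_1}}\le\vartheta d+\vartheta^2e_{k_1}\le Cd$, and $e_k>C_0d$ for $k<k_1$. The cost is therefore at most

$$k_1C_0d+\kappa\operatorname{tr}P_{t_{k_1}}+\sum_{k\ge k_1}e_k\le W(J)+Cd,$$

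where the epochs of $J$ are numbered from zero.

Now replace the epochs from $k_2$ onward by resets. The first costs at most $Cd$. Each later one costs at most $C_0d$, which is less than the evaluated cost of the epoch it replaces. This proves the cost bound.

Such plans can be concatenated, and a single epoch has $W=0$. So for each $k\in J$,

$$W(J)\le W(J_{<k})+W(J_{>k})+Cd .$$

By (3), the optimal plan from zero spends at least $W(J_{<k})$ before epoch $k$ and at least $W(J_{>k})$ after it. It therefore spends at most $Cd$ in epoch $k$.

For $k_1\le k\le k_2$, the state $x_{t_k}$ of our plan is a sum of two independent terms. The first is the response to the state at $t_{k_1}$, with second moment at most $\kappa\operatorname{tr}P_{t_{k_1}}\le Cd$. The second is the response to later noise. It is also an independent summand of the state of the optimal plan, so its second moment is at most $Cd$. At all other switching times the state is fresh. ∎

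It remains to account for the guard. Under the unguarded plan, $\mathbb E[|x_{t_{k+1}}|^2\mid\mathcal F_{t_k}]$ is a quadratic function of a Gaussian vector. Its mean is at most $C_1d$ for a constant $C_1\ge\kappa$, and its variance is at most $C^Hd$.

Let $\beta\ge2C_1d$. Resets are then safe, so the guarded algorithm is safe. By Chebyshev's inequality, the guard acts in a given block with probability at most $LC^H/d\le Cd^{-1/2}$. Gaussian vectors satisfy $\mathbb E|x|^4\le3(\mathbb E|x|^2)^2$, so Cauchy–Schwarz bounds the extra cost by $CLd^{3/4}\le Cd$.

Every block ends in a fresh state. Summing Lemmas 7 and 8 over blocks bounds the total cost by $\mathrm{OPT}+Cd\lceil n/L\rceil$. Now apply (1). ∎

### B.3 The Reduction

Let the graph have vertex set $\{0,1\}^\ell$, with $m=2^\ell$. We build System I for Theorem 2 and System II for Theorem 4. The parameter $p$ is fixed and $m$ is sufficiently large. Put

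$$N=27\ell+4,\qquad D=m^{27},\qquad q=\lfloor p/10\rfloor\ge3000 .$$

The mode sequence consists of $h\ge1$ identical *periods* with epochs $0,\dots,N-1$, followed by one more copy of epoch 0. Thus $n=hN+1$. Epoch 0 has $A=0$, $B=0$ and $Q=I$, so it erases the previous state.

We count time from the start of a period. Its *period cost* is $\sum_{0<t<t_N}c_t+|x_{t_N}|^2$. The total cost is at least the sum of the period costs. Equality holds if every epoch 0 lasts one step and uses no input.

**Registers.** The state consists of registers $X_1,\dots,X_{N-1}$ and a *bulk*. At each step of epoch $k\ge1$, and for each $j\equiv k\pmod2$ with $1\le j\le N-2$, the dynamics before noise are

$$X_j\leftarrow0,\qquad X_{j+1}\leftarrow\lambda(T_jX_{j+1}+F_jX_j).$$

All other registers are set to zero. The *stages* $j=1,\dots,N-2$ form six consecutive phases.

| Phase | Stages | $F_j$ | $T_j$ in System I |
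|---|---|---|---|
| Token | $10\ell$ | $\theta\mapsto2\theta$ | $I$ |
| Commit | $1$ | $\theta\mapsto(\theta,0,0,0)$ | $I$ |
| Lottery | $6\ell$ | $(\theta,r,z,w)\mapsto(\theta,r,z,2w)$ | $(\theta,r,z,w)\mapsto(0,r+\theta,z,w)$ |
| Gate | $1$ | $(\theta,r,z,w)\mapsto m^{-1}(s_y)_y$ | $I$ |
| Select | $2\ell$ | $I$ | see below |
| Amplify | $9\ell$ | doubles slot $0$, erases the others | $I$ |

Here $\theta,r,w\in\mathbb R^m$, and $z$ has one component $z_y\in\mathbb R^m$ for each vertex $y$. The *slot* of vertex $y$ is

$$s_y=\big(r,\ z_y-\theta,\ (\mathbf 1_{y'\sim y}\,z_{y'})_{y'},\ w_y\big).$$

Stage $2i-1$ of the Select phase is the $i$th *choice stage*. There $T_j$ exchanges slots whose indices differ only in bit $i$. In the other Select stages, $T_j=I$.

Two rules complete the register dynamics.

- The Gate matrix $F_j$ is replaced by zero in every epoch other than $k=j$.
- In epochs $k\ge1$ with the parity of the Commit stage, the input is added to the $z$ part of that stage's target register. It has no other effect.

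Registers have dimension between $m$ and $4m^3$. Also $\|F_j\|\le2$ and $\|T_j^s\|\le\sqrt2$ for all $s$. We take $R=I$, and $Q=I$ on the registers.

**System I.** Let $\lambda=1-1/q$ and $Q=I$. The bulk has two blocks of dimension $D$. In epoch $k\ge1$, block $k\bmod2$ is multiplied by $\lambda$ and the other by zero.

There are four modes: epoch 0, odd, even and Gate. Each has $\|A^t\|^2\le10\lambda^{2t}$. The gain $K=0$ therefore has $P\preceq10qI\preceq pI$.

**System II.** Let $\lambda=1$, and let $T_j=0$ outside the choice stages. In choice stage $i$, the map $T_j$ overwrites each slot whose bit $i$ is 0 with its partner, and sets the partner to zero.

The bulk has three blocks $Y_1,Y_2,Y_3$ of dimension $D$. In choice epochs it is mapped to $(0,0,Y_2)$ and has cost weights $(1,1,1)$. In the other epochs $k\ge1$ it is mapped to $(0,Y_1,0)$ and has weights $(1,1,5)$.

There are five modes, each with $A^3=0$ and $\|A\|\le3$. So the system lies in $\mathcal C(5,3)$, with $G_s=0$.

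In both systems $2D\le d\le4D$, and the instance is constructed in polynomial time.

**The packet.** Let $v_j$ be the content of $X_j$ at time $t_j$, and let $\tau_j=t_{j+1}-t_j$. At time $t_j$, the register $X_{j+1}$ holds only the latest noise. Hence

$$v_{j+1}=\lambda^{\tau_j}T_j^{\tau_j-1}F_jv_j+\xi_j,\tag{4}$$

with an additional input term in the $z$ part at the Commit stage. The norm of $\xi_j$ is at most $5\tau_j$ times the largest norm of a register's noise vector during $[t_j,t_{j+1}]$. The same recursion describes the other contents travelling along the registers. For those, the Gate matrix is zero.

**A good event.** Let $H=2q^2N$ in System I and $H=17N$ in System II. Let $t^\circ$ be the end of the Commit epoch. For a fixed schedule, each bulk block has independent, identically distributed, centered Gaussian coordinates. So does the $\theta$ part of the packet at $t^\circ$. Neither depends on the inputs.

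Let $\mathcal E$ be the event that the following hold at times $1,\dots,H$, simultaneously for all of the at most $2^H$ schedules.

- **(E1)** Each register's noise vector has norm at most $3m^{3/2}$.
- **(E2)** Each bulk block has squared norm within a factor $1\pm D^{-1/3}$ of its mean.
- **(E3)** At $t^\circ$, $|\theta|^2$ is at least half its mean.

Since $H=O(\log m)$, (2) and a union bound give $\mathbb P(\mathcal E^c)\le e^{-cm}$. On $\mathcal E$, the errors $|\xi_j|$ incurred up to time $H$ sum to at most $m^2/10$. Because $\mathcal E$ covers all schedules at once, it applies to adaptively chosen ones.

### B.4 Cost of Slow Schedules

In System I, let $H_0=\lfloor q\ell/20\rfloor$. Call a schedule *fast* if $t_1\le q^2N$ and $t_{N-1}-t_1\le H_0$. Since $\lambda\ge4^{-1/q}$,

$$\lambda^{H_0}\ge m^{-0.1}.\tag{5}$$

In System II, call a schedule *fast* if the choice epochs last one or two steps and all other epochs last one.

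**Lemma 9.** In System II, all fast schedules have the same expected bulk cost $bD$, where $4N\le b\le17N$. Set $\Lambda=cq^2ND$ in System I, for a small universal $c$, and $\Lambda=(b+2)D$ in System II. On $\mathcal E$, a period whose schedule is not fast costs at least $\Lambda$.

*Proof.* In System I, if $t_1>q^2N$, the claim follows directly from (E2).

Otherwise $t_{N-1}>t_1+H_0$. Put $s_0=\lfloor H_0/(2N)\rfloor$, so that $q/2400\le s_0\le q/1000$. Among the $H_0$ steps starting at $t_1$, at most $Ns_0\le H_0/2$ occur fewer than $s_0$ steps into their epoch. At each of the others, one bulk block has variance at least $\sum_{i<s_0}\lambda^{2i}\ge s_0/2$ per coordinate. By (E2), the cost is at least $H_0s_0D/8\ge\Lambda$.

In System II, the per-coordinate variances of $(Y_1,Y_2,Y_3)$ are $(1,2,1)$ on entering a choice epoch. They are $(1,1,3)$ after one step and $(1,1,2)$ after two or more. In units of $D$, a choice epoch together with the following step therefore costs

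$$4+17=21\ \text{ for dwell time }1,\qquad4+5+12=21\ \text{ for dwell time }2.$$

So all fast schedules have the same mean cost. The schedule with all dwell times equal to one has $N$ cost terms, each between 4 and 17. This gives the bounds on $b$.

Every step beyond those allowed in a fast schedule adds at least 3 to the mean. If $t_N\le H$, (E2) now gives the claim. If $t_N>H$, the first $H$ steps alone cost more than $\Lambda$. ∎

### B.5 Soundness

**Lemma 10.** Consider a no-graph, any strategy and any period. Conditionally on the past, the following holds with probability at least $1-2m^{-0.05}$: the event $\mathcal E$ occurs, and either the schedule is not fast or $|v_{N-1}|\ge m^{13.6}$. On this event the period costs at least $\Lambda$.

The same holds for every graph if the switching times are independent of the noise.

*Proof.* From the packet at time $t^\circ$, define

$$S=\{y:\ |z_y-\theta|<|\theta|/2,\ \text{ and }\ |z_{y'}|<|\theta|/2\text{ for all }y'\sim y\}.$$

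By the triangle inequality $S$ is an independent set, so $|S|\le m^{0.1}$.

Let $w^*$ be the value that $w$ would have at the end of the Lottery phase if all its dwell times were one. Given $\mathcal F_{t^\circ}$, each $w_y^*$ is Gaussian. The noise at time $t^\circ+1$ alone gives it standard deviation at least $(2\lambda)^{6\ell-1}\ge m^{5.9}/2$. Since $S$ is $\mathcal F_{t^\circ}$-measurable,

$$\mathbb P\big(|w_y^*|\le m^{5.75}\text{ for some }y\in S\big)\le1.6\,m^{-0.05}.$$

Assume that this event fails, that $\mathcal E$ holds, and that the schedule is fast. The noise vector $v_1$ enters $\theta$ at $t^\circ$ with coefficient at least $m^{9.9}$, by (4) and (5). So (E3) gives $|\theta|\ge m^{10}$ at that time, while $|r|\le m^2$.

We claim that every $s_y$ formed at the Gate has norm at least $m^{5.75}$.

Suppose first that some Lottery epoch lasts more than one step. This is possible only in System I. The Lottery map $T_j$ is idempotent, so (4) shows that $r+\theta$ is carried into $r$. It is scaled by at least $m^{-0.1}$, with error at most $m^2$. Hence $|r|\ge m^9$ at the Gate, and $r$ appears in every slot.

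Otherwise $w=w^*$, which proves the claim for $y\in S$. For $y\notin S$, either $z_y-\theta$ or a neighbor's $z_{y'}$ has norm at least $m^{10}/2$ at $t^\circ$. The Lottery phase scales $\theta$ and $z$ by a common factor of at least $m^{-0.1}$, with error at most $m^2$. That entry of $s_y$ therefore has norm at least $m^9$.

The Select phase brings some slot $y$ to position 0, and the Amplify phase multiplies it by $m^9$. Thus

$$|v_{N-1}|\ge m^9\big(m^{-0.1}\,m^{-1}\,m^{5.75}-m^2\big)\ge m^{13.6}.$$

Its square exceeds $\Lambda$. Lemma 9 covers the schedules that are not fast.

If the switching times are independent of the noise, condition on them. For a fast schedule the selected vertex $y$ is then fixed. Repeat the argument for that slot alone, with $\{y\}$ in place of $S$. ∎

### B.6 Completeness

**Lemma 11.** For a yes-graph there is a safe strategy with the following guarantees. In System I, each period has expected cost at most $CND$ and expected length at most $2N+1$. In System II, each period has expected cost at most $(b+o(1))D$.

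*Proof.* Let $S$ be an independent set with $|S|\ge m^{0.9}$. Define a nominal strategy as follows.

- Use dwell time one outside the choice epochs.
- In the Commit epoch, apply $u_y=\lambda\theta$ for $y\in S$, where $\theta$ is the current packet. All other inputs are zero.
- At the start of the Gate epoch, pick $y\in S$ minimizing $|w_y|$.
- In choice epoch $i$, dwell two steps if bit $i$ of $y$ is 1, and one step otherwise.

This moves slot $y$ to position 0.

At the Gate, the coordinates of $w$ are independent centered Gaussians with variance at most $3m^{12}$. So the chosen vertex has $|w_y|\le m^{5.2}$, except with probability at most

$$(1-cm^{-0.8})^{|S|}\le e^{-cm^{0.1}}.$$

Let $\mathcal E'$ be the intersection of $\mathcal E$ with the event $|w_y|\le m^{5.2}$.

Since $S$ is independent, all other entries of $s_y$ consist of accumulated errors. On $\mathcal E'$ we thus have $|s_y|\le2m^{5.2}$. Recursion (4) then gives three bounds:

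- All register contents before the Amplify phase have norm at most $m^{13}$, and so does the input.
- The packet has norm at most $m^9(2m^{4.2}+m^2)\le m^{13.3}$ in the Amplify phase.
- Other contents in that phase come from noise entering after the Gate, and have norm at most $m^{11}$.

Registers and inputs therefore cost $O(N^2m^{26.6})=o(D)$ on $\mathcal E'$.

The nominal schedule is independent of the bulk noise. In System I, every bulk coordinate has variance at most 3, so the expected bulk cost is $O(ND)$. In System II it equals $bD$, by Lemma 9.

To ensure safety, check before each nominal epoch whether its conditional exit second moment exceeds $\beta$. If it does, finish the period with the threshold rule in System I, or with resets in System II. Epoch 0 always passes this check.

On $\mathcal E'$, the checked quantity is at most a universal constant times $d$. So the check never fails there once $p_0$ and $\beta_0$ are large enough.

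The nominal states and inputs have fourth moments $m^{O(1)}$. The conditional expected cost and length of the fallback from $x$ are at most $m^{O(1)}(1+|x|^2)$. Since $\mathbb P(\mathcal E'^c)\le2e^{-cm^{0.1}}$, Cauchy–Schwarz shows that $\mathcal E'^c$ contributes $o(1)$ to both expectations. ∎

### B.7 Proofs of Theorems 2 and 4 and Corollary 5

**Theorem 2.** Use System I. For a yes-graph, Lemma 11 gives $\mathrm{OPT}_{\rm safe}\le Cnd$. For a no-graph, Lemma 10 gives $\mathrm{OPT}\ge h\Lambda/2\ge cp^2nd$. Lemma 6 now proves (a). Part (b) follows from the edgeless graph and the last assertion of Lemma 10.

For (c), the yes-case is Lemma 11. In the no-case, safety implies $\mathbb E|x_{t_k}|^2\le2pd/(1-\alpha)$ for all $k$. Since $d\le4m^{27}$, Markov's inequality gives $\mathbb P(|v_{N-1}|\ge m^{13.6})=o(1)$ in every period. By Lemma 10, with probability $1-o(1)$ the schedule is not fast, and the period then lasts more than $H_0\ge cpN$ steps. ∎

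**Theorem 4.** Use System II. For a yes-graph, $\mathrm{OPT}_{\rm safe}\le(b+\tfrac12)hD$. For a no-graph,

$$\mathrm{OPT}\ge(1-2m^{-0.05})(b+2)hD\ge(b+\tfrac32)hD .$$

Since $b=O(\log d)$, this proves (a). The edgeless graph gives (b). ∎

**Corollary 5.** Choose $h$ polynomial in $m$ so that $d^an^{1-\varepsilon}\le n$. Run the supposed strategy on the instance, and let $U$ be the minimum of its realized cost and $h\Lambda$.

For a no-graph, Lemma 10 gives $\mathbb EU\ge(1-2m^{-0.05})h\Lambda$. For a yes-graph, the assumed guarantee and Lemma 11 give $\mathbb EU\le(1-c/\log m)h\Lambda$, provided the constant in $\gamma$ is small enough.

A run can be stopped once its cost reaches $h\Lambda$. By (2) applied to the noise, this takes polynomially many steps except with exponentially small probability. Polynomially many bits of precision suffice to simulate these steps, because the states have bounded conditional densities. Averaging $O(\log^2m)$ runs distinguishes the two cases with bounded error. By Lemma 6, NP $\subseteq$ BPP, a contradiction. ∎
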